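# Sharp energy error estimates for the regularization of a unilateral obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Addou, Mermri and Zahi regularized the obstacle problem with obstacle $\psi$ and right-hand side $f$, assuming $F=f-\Delta\psi\in L^2$, and obtained an energy error $O(\varepsilon^{1/2})$. On a smooth bounded domain, we prove that the error of their two piecewise quadratic regularizations is $O(\varepsilon^{(s+1)/(s+2)})$ if $F$ also has smoothness $s\in(0,2]$ in $L^1$. The same holds for their third regularization if $s=2$, or if the smoothness is measured in $L^\infty$. Nothing is assumed about the sign of $F$ or the free boundary, the constant is independent of the boundary data, and the exponents are optimal.

**Mathematics Subject Classification.** 35J86, 35R35, 65K15.

**Keywords and phrases.** Regularization, obstacle, error estimate, degenerate forcing.

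## 1. Introduction

Throughout, $\Omega\subset\mathbb R^n$ is a smooth bounded domain. The data are $f\in H^{-1}(\Omega)$, $\psi\in H^1(\Omega)$ and $g\in H^{1/2}(\partial\Omega)$, with $\psi\le g$ on $\partial\Omega$ and $F=f-\Delta\psi\in L^2(\Omega)$. The obstacle problem asks for
$$u\in K_\psi=\{v\in H^1(\Omega):\ v\ge\psi \text{ in }\Omega,\ v=g\text{ on }\partial\Omega\}$$
such that
$$\int_\Omega\nabla u\cdot\nabla(v-u)+\langle f,v-u\rangle\ge0\qquad\forall v\in K_\psi .$$

Extending work of Huang, Han and Zhou [7], Addou, Mermri and Zahi [1] rewrote this problem without constraint and smoothed the resulting nondifferentiable term in three ways, called c1, c2 and c3. They proved that the regularized solutions satisfy
$$\|\nabla(u-u_\varepsilon)\|_{L^2}\le C\|F^+\|_{L^1}^{1/2}\,\varepsilon^{1/2}.\tag{1}$$

We determine how this order improves with the smoothness of $F$. For c1 and c2, Theorem 1 gives the order $(s+1)/(s+2)$ when $F$ has $s\le2$ derivatives in $L^1$. This is $2/3$ for $F\in BV$ and $3/4$ for $F\in W^{2,1}$. For c3 we obtain the same order when $s=2$ or when the derivatives are measured in $L^\infty$. A computable *a posteriori* bound converges with these orders too. Theorem 3 shows that the exponents cannot be raised, and that $3/4$ cannot be exceeded even for constant $F$. The main step is Theorem 2, which bounds the integral of $F^+$ over $\{0<u-\psi<t\}$ by $C\sqrt t$ for smooth $F$ of any sign, up to $\partial\Omega$.

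The choices c1 and c2 amount to the bounded penalization of Lewy and Stampacchia [9, Ch. IV]. Sharp maximum norm estimates for regularizations of this kind are due to Nochetto [11], and exact penalties are studied further in [14].

When $F$ is Lipschitz and bounded below by a positive constant, the measure of $\{0<u-\psi<t\}$ is locally $O(\sqrt t)$ by the argument of Caffarelli [4]; see also [2]. If in addition $u-\psi$ stays away from zero near $\partial\Omega$, the order $3/4$ follows easily, and we claim no novelty in that case. For degenerate $F$, the free boundary has been studied when $F$ vanishes like a prescribed power [10, 15]. Energy estimates for a different scheme, the Bregman proximal iteration, are proved in [8]. We know of no earlier improvement of the exponent in (1) that uses only the smoothness of $F$.

## 2. Formulation of the problem and of the result

As in [1], $z^+=\max(z,0)$ and $z^-=\min(z,0)$. Put $U=u-\psi$, and let $G\ge0$ be its trace. By [1, Theorem 1], $U$ minimizes
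$$\int_\Omega \tfrac12|\nabla V|^2+F^+V^++F^-V$$
among all $V\in H^1(\Omega)$ with trace $G$. Hence $\Delta U=F^+\chi+F^-$, where $0\le\chi\le1$ and $\chi=1$ on $\{U>0\}$. In particular $U\in H^2_{\rm loc}$, so $\Delta U=0$ a.e. on $\{U=0\}$. It follows that
$$\Delta U=F\chi_{\{U>0\}}=F^+\chi_{\{U>0\}}+F^-,\qquad \mu:=F-\Delta U=F^+\chi_{\{U=0\}}.\tag{2}$$

The regularization replaces $V^+$ by $\phi_\varepsilon(V)$, where $\phi_\varepsilon'(t)=\theta(t/\varepsilon)$ and
$$\theta(\sigma)=\min(\sigma^+,1)\quad\text{for c1 and c2},\qquad \theta(\sigma)=\frac{\sigma^+}{\sqrt{1+\sigma^2}}\quad\text{for c3}.$$
Thus $U_\varepsilon=u_\varepsilon-\psi$ is the solution of
$$\Delta U_\varepsilon=F^+\theta_\varepsilon+F^-\ \text{ in }\Omega,\qquad U_\varepsilon=G\ \text{ on }\partial\Omega,\qquad\theta_\varepsilon:=\theta(U_\varepsilon/\varepsilon).\tag{3}$$
We associate with it the computable quantity $\mathcal R_\varepsilon\ge0$ given by
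$$\mathcal R_\varepsilon^2=\int_\Omega F^+(1-\theta_\varepsilon)\,U_\varepsilon .$$
The integrand is nonnegative by Lemma 1 below.

For $0<s\le2$ and $p\in\{1,\infty\}$, let $\mathcal N^s_p$ consist of the restrictions to $\Omega$ of functions on $\mathbb R^n$ for which
$$\|F\|_{L^p}+\sup_{y\ne0}|y|^{-s}\,\|F(\cdot+y)-2F+F(\cdot-y)\|_{L^p}<\infty .$$
The infimum of this quantity over all extensions is denoted by $\|F\|_{s,p}$. For $s<2$ this is the Besov space $B^s_{p,\infty}(\Omega)$. We have $BV(\Omega)\subset\mathcal N^1_1$ and $W^{2,1}(\Omega)\subset\mathcal N^2_1$. The space $\mathcal N^s_\infty$ contains $C^{0,s}(\overline\Omega)$ if $s\le1$, and $C^{1,s-1}(\overline\Omega)$ if $s>1$.

**Theorem 1.** *Let $0<s\le2$, $p\in\{1,\infty\}$ and $F\in L^2(\Omega)\cap\mathcal N^s_p$. For the choice c3, assume also that $s=2$ or $p=\infty$. Then, for all $\varepsilon>0$,*
$$\|\nabla(u-u_\varepsilon)\|_{L^2(\Omega)}\le\mathcal R_\varepsilon\le C\,\|F\|_{s,p}^{\frac1{s+2}}\ \varepsilon^{\frac{s+1}{s+2}},$$
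*where $C$ depends only on $\Omega$.*

We do not settle the case of c3 with $p=1$ and $s<2$. The proof of Theorem 1 occupies Sections 3 to 5.

## 3. *A-posteriori* error estimates

If $w\in H^1_0(\Omega)$ and $\Delta w\in L^2(\Omega)$, then
$$\int_\Omega\operatorname{sign}(w)\,\Delta w\le0,\qquad \Delta w=0\ \text{ a.e. on }\{w=0\}.\tag{4}$$
The inequality follows by testing with nondecreasing Lipschitz approximations of the sign of $w$. The second assertion holds because $w\in H^2_{\rm loc}$. Set
$$e=u_\varepsilon-u=U_\varepsilon-U,\qquad M(t)=\int_{\{0<U<t\}}F^+ .$$

**Lemma 1.** *We have $e\ge0$ and $\|\nabla e\|_{L^2}\le\mathcal R_\varepsilon$. Moreover,*
$$\mathcal R_\varepsilon^2\le\varepsilon\|\Delta e\|_{L^1}\le2\varepsilon M(\varepsilon)\qquad\text{for c1 and c2},\tag{5}$$
$$\mathcal R_\varepsilon^2\le2\varepsilon\int_0^\infty\frac{M(\varepsilon r)}{(1+r)^2}\,dr\qquad\text{for c3}.\tag{6}$$

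*Proof.* By (2) and (3), $\Delta e=F^+(\theta_\varepsilon-\chi_{\{U>0\}})$. This is nonpositive on $\{e<0\}$, so testing with $e^-$ gives $e\ge0$. Since $e\le U_\varepsilon$,
$$\|\nabla e\|_{L^2}^2=-\int_\Omega e\,\Delta e\le\int_{\{U>0\}}F^+(1-\theta_\varepsilon)\,e\le\mathcal R_\varepsilon^2 .$$
By (4) we have $\int_\Omega\Delta e\le0$, that is,
$$\int_{\{U=0\}}F^+\theta_\varepsilon\le\int_{\{U>0\}}F^+(1-\theta_\varepsilon).\tag{7}$$
The sum of the two sides of (7) is $\|\Delta e\|_{L^1}$.

For c1 and c2, $\mathcal R_\varepsilon^2=\varepsilon\int F^+\theta_\varepsilon(1-\theta_\varepsilon)\le\varepsilon\|\Delta e\|_{L^1}$. Also $\theta_\varepsilon=1$ where $U\ge\varepsilon$, so the right side of (7) is at most $M(\varepsilon)$. This proves (5).

For c3 and $\sigma\ge0$ we have $1-\theta(\sigma)\le(1+\sigma^2)^{-1}$. Therefore
$$\sigma(1-\theta(\sigma))\le\theta(\sigma),\qquad(1+\sigma)(1-\theta(\sigma))\le\frac2{1+\sigma}.$$
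Using the first inequality on $\{U=0\}$, then (7), then the second inequality, we get
$$\mathcal R_\varepsilon^2\le\varepsilon\int_{\{U>0\}}F^+\Big(1+\frac{U_\varepsilon}\varepsilon\Big)(1-\theta_\varepsilon)\le2\varepsilon\int_{\{U>0\}}\frac{F^+}{1+U/\varepsilon}.$$
Fubini's theorem gives (6). □

The bound $\|\nabla e\|_{L^2}\le\mathcal R_\varepsilon$ is of a familiar type; compare [7, 12]. The bounds of [1, Section 3] assume $\psi\ge0$ and have the right side $\mathcal R_\varepsilon^2+\int F^+(1-\theta_\varepsilon)\psi$. The additional term tends to $\int\mu\psi$, which need not vanish.

From now on, a tilde marks the objects obtained by replacing $F$ with another function $\tilde F\in L^2(\Omega)$, while keeping $G$. The next lemma is a form of the $L^1$ contraction principle of Brezis and Strauss [3].

**Lemma 2.** *Both $\|\Delta(U-\tilde U)\|_{L^1}$ and $\|\Delta(U_\varepsilon-\tilde U_\varepsilon)\|_{L^1}$ are at most $2\|F-\tilde F\|_{L^1}$.*

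*Proof.* For $w=U_\varepsilon-\tilde U_\varepsilon$,
$$\Delta w=F^+(\theta_\varepsilon-\tilde\theta_\varepsilon)+(F^+-\tilde F^+)\tilde\theta_\varepsilon+F^--\tilde F^- .$$
Since $\theta$ is nondecreasing, $\operatorname{sign}(w)\Delta w\ge-|F-\tilde F|$. By the second part of (4), it follows that $|\Delta w|\le\operatorname{sign}(w)\Delta w+2|F-\tilde F|$ a.e. Integrate and use the first part of (4). For $U-\tilde U$, replace $\theta$ by $\chi_{(0,\infty)}$. □

## 4. Estimate of the layer near the obstacle

Fix an open cube $Q^*\supset\overline\Omega$. We write $[v]_B$ for the mean of $v$ over $B$, $\ell(Q)$ for the side of a cube $Q$, and $3Q$ for its concentric triple.

**Theorem 2.** *Let $F\in C_c^\infty(Q^*)$, and let $U\in H^1_{\rm loc}(\Omega)$ satisfy $U\ge0$ and $\Delta U=F\chi_{\{U>0\}}$ in $\Omega$. Then*
$$\int_{\{0<U<t\}}F^+\le C\,\|D^2F\|_{L^1(\mathbb R^n)}^{1/2}\ t^{1/2}\qquad\forall t>0,$$
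*where $C$ depends only on $\Omega$ and $Q^*$.*

No boundary condition is imposed on $U$. We keep these hypotheses throughout the section. They imply that $U\in C^1(\Omega)\cap H^2_{\rm loc}(\Omega)$, that $U$ is smooth in $\{U>0\}$, and that $\nabla U=0$ on $\{U=0\}$.

The proof needs four lemmas. The first is the truncation argument of [4].

**Lemma 3.** *For $0\le\eta\in C^2_c(\Omega)$ and $\sigma>0$,*
$$\int_{\{U>0,\ |\nabla U|<\sigma\}}F^2\eta\le C(n)\,\sigma\int_\Omega\big(\eta|\nabla F|+|\nabla U|\,|\Delta\eta|\big).$$

*Proof.* Let $v=\partial_iU$ and $0<a<\sigma$. Define $S$ by $S(0)=S'(0)=0$ and $S''=\chi_{\{a<|\cdot|<\sigma\}}$. The function $\eta S'(v)$ has compact support in $\{U>0\}$, where $\Delta v=\partial_iF$. Hence
$$\int\eta S''(v)|\nabla v|^2=-\int\eta S'(v)\,\partial_iF+\int S(v)\,\Delta\eta .$$
Here $|S'|\le\sigma$ and $|S(v)|\le\sigma|v|$. Let $a\to0$, recalling that $\nabla v=0$ a.e. on $\{v=0\}$. Then sum over $i$ and use $F^2\le n|D^2U|^2$ in $\{U>0\}$. □

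**Lemma 4.** *Let $x\in B=B(z,R)\subset\Omega$ and $b=\operatorname{dist}(x,\partial B)$. Suppose that $[|F|]_{B(x,r)}\le K$ for $0<r\le2R$. Then, for $0<\beta<1$,*
$$[|\nabla U|]_{B(z,\beta R)}\le C(n,\beta)\big(U(x)/b+KR\big).$$
*If $x=z$, then also $|\nabla U(x)|\le C(n)\big(U(x)/R+KR\big)$.*

*Proof.* By approximation with smaller balls we may assume $\overline B\subset\Omega$. Write $U=H+W$, where $H\ge0$ is harmonic in $B$ and $W=0$ on $\partial B$. The explicit Green function of $B$ satisfies
$$|\mathcal G(x,y)|\le Cb\,|x-y|^{1-n},\qquad|\nabla_w\mathcal G(w,y)|\le C|w-y|^{1-n}.$$
Summing over dyadic annuli gives $\int_B|F(y)||x-y|^{1-n}dy\le CKR$. Since $|\Delta W|\le|F|$, we obtain
$$|W(x)|\le CKbR,\qquad|\nabla W(x)|\le CKR,\qquad[|\nabla W|]_B\le CR\,[|F|]_B\le CKR.$$
Harnack's inequality gives $H(z)\le C(R/b)H(x)\le CR\,(U(x)/b+KR)$. Finally, $|\nabla H|\le C(n,\beta)H(z)/R$ in $B(z,\beta R)$. □

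The next lemma treats a set on which $F$ has a fixed size. Its cube may cross $\partial\Omega$. Summing interior estimates would lose a logarithm there, so we use a cutoff of the sawtooth type known from harmonic analysis.

**Lemma 5.** *Let $Q$ be a cube of side $\ell\le\ell(Q^*)$, let $E\subset Q$ be measurable, and let $\lambda>0$. Suppose that*
$$F(x)\ge\lambda,\qquad[|F|]_{B(x,r)}\le K\lambda,\qquad\ell\,[|\nabla F|]_{3Q}\le K\lambda\tag{8}$$
*for all $x\in E$ and $0<r\le\ell$. Then, for all $t>0$,*
$$\int_{E\cap\{0<U<t\}}F\le C(\Omega,Q^*,K)\,\ell^{n-1}\sqrt{\lambda t}.$$

*Proof.* Dividing $U$, $F$ and $t$ by $\lambda$, we may assume $\lambda=1$. Put $\delta=\sqrt t$. Since $F\le K$ on $E$, it suffices to show that $|E\cap\{0<U<\delta^2\}|\le C\delta\ell^{n-1}$.

Let $d=\operatorname{dist}(\cdot,\partial\Omega)$ in $\Omega$, and let $\nu$ be the inner normal. Choose $R_0$ so that $\Omega$ has interior and exterior tangent balls of radius $R_0$ at every boundary point. We also require that $(\xi,r)\mapsto\xi+r\nu(\xi)$ give smooth coordinates on $\{d<R_0\}$, with bounded Jacobian and with $D^2d$ bounded.

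We use the regularized distance [13, Ch. VI, §2]. There is $L=L(n)\ge8$ such that, for any nonempty set $A$ with distance function $d_A$, some function $\varrho$, smooth off $\overline A$, satisfies
$$2d_A/L\le\varrho\le d_A/4,\qquad|\nabla\varrho|\le C(n),\qquad|D^2\varrho|\le C(n)/d_A .$$

Let $\tau=\kappa\ell$, where $\kappa=\kappa(\Omega,Q^*)>0$ is so small that $2000L^3\tau\le\min(R_0,\ell/2)$. The claim is trivial if $\delta\ge\tau$, so assume $\delta<\tau$. Since $|Q\cap\{d\le\delta\}|\le C\delta\ell^{n-1}$, it remains to estimate the measure of
$$A=E\cap\{0<U<\delta^2\}\cap\{d>\delta\},$$
which we may assume nonempty. Lemma 4, applied to the balls $B(x,\delta)$, gives $|\nabla U|<C\delta$ on $A$.

*Step 1: the cutoff.* Let $m=\min(d,\tau)$. Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set
$$\eta=\zeta(\varrho/d)\,\zeta(\varrho/\tau)\quad\text{in }\Omega .$$
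Then $\eta=1$ where $d_A\le4m$, and $\eta=0$ where $d_A\ge Lm$. Where $d>2\tau$ we have $\eta=\zeta(\varrho/\tau)$, so $\eta$ is smooth in $\Omega$. Its support lies in $3Q$. It is compact in $\Omega$, because $\delta\le d+d_A\le(L+1)d$ there. Differentiation gives
$$|\Delta\eta|\le Cm^{-2}\chi_T,\qquad T=\{y\in\Omega:\ 4m\le d_A\le Lm\}.$$
By Lemma 3 and (8),
$$|A|\le C\delta\Big(\ell^{n-1}+\int_Tm^{-2}|\nabla U|\Big).\tag{9}$$

*Step 2: a gradient bound.* Let $T'=\{y\in\Omega:\ 2m\le d_A\le2Lm\}\subset3Q$. We claim that
$$[|\nabla U|]_{B(y,m(y)/2)}\le Cm(y)\qquad\forall y\in T'.\tag{10}$$
Choose $x\in A$ with $|x-y|\le3Lm(y)$.

If $d(y)\ge9L\tau$, then $m(y)=\tau$, $B(x,6L\tau)\subset\Omega$ and $B(y,\tau/2)\subset B(x,4L\tau)$. Since $U(x)\le\tau^2$, Lemma 4 gives (10).

If $d(y)<9L\tau$, then $m(y)\le d(y)\le9Lm(y)$ and $d(x)\le4Ld(y)$. Write $x=\xi+d(x)\nu$, with $\xi\in\partial\Omega$ and $\nu=\nu(\xi)$, and put
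$$w=y-\xi,\qquad R=196L^2d(y),\qquad z=\xi+R\nu .$$
Then $|w|\le7Ld(y)$ and $R\le\min(R_0,\ell/2)$. The exterior tangent ball of radius $R$ at $\xi$ gives
$$d(y)\le|w+R\nu|-R\le w\cdot\nu+\frac{|w|^2}{2R}.$$
Consequently,
$$|y-z|\le R-w\cdot\nu+\frac{|w|^2}{2R}\le R-d(y)+\frac{|w|^2}{R}\le R-\tfrac34d(y).$$
Thus $B(y,m(y)/2)\subset B(z,\beta R)$ with $\beta=1-(784L^2)^{-1}$, and these two balls have comparable radii. The point $x$ lies in $B(z,R)\subset\Omega$, at distance $b=d(x)>\delta$ from its boundary. Hence $U(x)/b\le d(x)\le Cm(y)$, and Lemma 4 again gives (10).

*Step 3: integration.* The functions $m$ and $d_A$ are $1$-Lipschitz. So if $w\in T$ and $|y-w|<m(w)/4$, then
$$\tfrac34m(w)\le m(y)\le\tfrac54m(w),\qquad y\in T',\qquad w\in B(y,m(y)/2).$$
Fubini's theorem and (10) yield
$$\int_Tm^{-2}|\nabla U|\le C\int_{T'}m(y)^{-2}\,[|\nabla U|]_{B(y,m(y)/2)}\,dy\le C\int_{T'}\frac{dy}{m(y)}.$$
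The region $d\ge\tau$ contributes at most $|3Q|/\tau\le C\ell^{n-1}$ to the last integral.

For the region $d<\tau$, suppose that $\xi+r_1\nu(\xi)$ and $\xi+r_2\nu(\xi)$ belong to $T'$, with $r_1<r_2<\tau$. Then
$$2r_2\le d_A(\xi+r_2\nu(\xi))\le2Lr_1+r_2,$$
so $r_2\le2Lr_1$. The integral of $dr/r$ over the part of each normal segment lying in $T'$ is therefore at most $\log(2L)$. The relevant points $\xi$ lie in a ball of radius $C\ell$, and so have surface measure at most $C\ell^{n-1}$. Thus $\int_{T'}m^{-1}\le C\ell^{n-1}$, and (9) completes the proof. □

The last lemma concerns $F$ alone and is proved by a dyadic stopping argument.

**Lemma 6.** *The set $\{F>0\}$ is covered by countably many measurable sets $E_i$, contained in cubes $P_i$ of side $\ell_i\le\ell(Q^*)$, which satisfy (8) with numbers $\lambda_i>0$ and $K=K(n)$. Moreover,*
$$\sum_i\sqrt{\lambda_i}\,\ell_i^{\,n-1}\le C(n)\,|Q^*|^{1/2}\,\|D^2F\|_{L^1}^{1/2}.$$

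*Proof.* Let $q=1+1/n$ and $\gamma=1/(4n)$. For a half-open dyadic subcube $Q$ of $Q^*$, put
$$F_Q=[F]_Q,\qquad\omega(Q)=\ell(Q)\,[|\nabla F|^q]_{3Q}^{1/q}.$$
By Poincaré's inequality, for every child $Q'$ of $Q$,
$$[|F-F_Q|]_{3Q}+|F_{Q'}-F_Q|\le C_1\omega(Q).\tag{11}$$

Call $Q$ *flat* if $F_Q>0$ and $\omega(Q)\le\alpha F_Q$. Here $\alpha=\alpha(n)>0$ is small enough for the finitely many requirements below. Since $F=0$ on $3Q^*\setminus Q^*$, (11) shows that $Q^*$ is not flat. A flat cube whose parent is not flat is called a *top*.

*Step 1: the covering.* Let $F(x)>0$. All sufficiently small dyadic cubes containing $x$ are flat. Hence there is a unique top $Q\ni x$ such that all the successive dyadic cubes $Q=Q_0\supset Q_1\supset\cdots$ containing $x$ are flat. For small $\alpha$, (11) gives
$$2^{-\gamma j}F_Q\le F_{Q_j}\le2^{\gamma j}F_Q .\tag{12}$$
Let $k$ be the largest $j\ge1$ such that
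$$\omega(Q_j)>\alpha2^{-\gamma j}F_Q,\tag{13}$$
and let $k=0$ if there is none. This is well defined, because $\omega(Q_j)=O(2^{-j})$. Set $P=P(x)=Q_k$.

The flatness of $P$, the choice of $k$ and (12) give
$$\omega(Q_j)\le\alpha2^{-\gamma(j-k)}F_P\qquad\forall j\ge k.$$
Summing (11), we get $|F_{Q_j}-F_P|\le F_P/2$ and $[|F|]_{3Q_j}\le2F_P$ for all $j\ge k$, if $\alpha$ is small. Hence $F(x)\ge F_P/2$ and $[|F|]_{B(x,r)}\le CF_P$ for $r\le\ell(P)$. So the set $\{x:P(x)=P\}$ satisfies (8) in the cube $P$, with $\lambda=F_P/2$.

*Step 2: the cubes below one top.* Fix a top $Q$ and $k\ge1$, and let $n_k$ be the number of cubes $P$ obtained from them in Step 1. Their triples lie in $3Q$ and overlap at most $3^n$ times. By (13),
$$n_k(\alpha2^{-\gamma k}F_Q)^q\le\sum_P\omega(P)^q\le3^n2^{k(n-q)}\omega(Q)^q\le3^n2^{k(n-q)}(\alpha F_Q)^q .$$
Using (12), the sum over all the cubes $P$ obtained from $Q$ therefore satisfies
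$$\sum_P\sqrt{F_P}\,\ell(P)^{n-1}\le3^n\sqrt{F_Q}\,\ell(Q)^{n-1}\sum_{k\ge0}2^{k(1-q+\gamma q+\gamma/2)}\le C\sqrt{F_Q}\,\ell(Q)^{n-1}.$$
The series converges because $1-q+\gamma q+\gamma/2\le-3/(8n)$.

*Step 3: the sum over tops.* Let $Q$ be a top, of side $\ell$ and with parent $\hat Q$. Then $\omega(\hat Q)\ge cF_Q$. Indeed, if $F_{\hat Q}\ge F_Q/2$ this holds because $\hat Q$ is not flat, and otherwise it follows from (11).

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|D^2F|$, and let $y\in Q$. The Sobolev–Poincaré inequality and the potential estimate [6, Lemma 7.16] give
$$\big[|\nabla F-[\nabla F]_{3\hat Q}|^q\big]_{3\hat Q}^{1/q}\le C\ell\,[|D^2F|]_{3\hat Q}\le C\ell\mathcal M(y),$$
$$\big|\nabla F(y)-[\nabla F]_{3\hat Q}\big|\le C\int_{3\hat Q}\frac{|D^2F(z)|}{|y-z|^{n-1}}\,dz\le C\ell\mathcal M(y).$$
Thus $F_Q\le C\big(\ell|\nabla F(y)|+\ell^2\mathcal M(y)\big)$.

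For small $\alpha$, (11) shows that $S_Q=\{y\in Q:|F(y)-F_Q|\le F_Q/2\}$ has measure at least $|Q|/2$. For $y\in S_Q$, the preceding inequality implies
$$\frac{\sqrt{F(y)}}{\ell(Q)}\le CZ(y),\qquad Z=\frac{|\nabla F|}{\sqrt F}+\sqrt{\mathcal M}.$$
The dyadic cubes containing a given point have distinct sides. Summing a geometric series, we find
$$\sum_{Q\text{ top}}\sqrt{F_Q}\,\ell(Q)^{n-1}\le C\int_{\{F>0\}}\ \sum_{Q:\,y\in S_Q}\frac{\sqrt{F(y)}}{\ell(Q)}\,dy\le C\int_{\{F>0\}}Z .$$

*Step 4: the integral of $Z$.* The weak type estimate $|\{\mathcal M>a\}|\le C\|D^2F\|_{L^1}/a$ of [13, Ch. I] gives
$$\int_{Q^*}\sqrt{\mathcal M}\le C|Q^*|^{1/2}\|D^2F\|_{L^1}^{1/2}.$$

For the other term we argue in the spirit of the lemma on roots in [5]. On a line parallel to the $i$-th axis, let $I$ be a component of $\{\partial_iF\ne0\}$. Then $F$ is monotone on $I$, and $\partial_iF$ vanishes at its ends. Hence
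$$\int_{I\cap\{F>0\}}\frac{|\partial_iF|}{\sqrt F}\le2\big(\operatorname{osc}_IF\big)^{1/2}\le2\Big(|I|\int_I|\partial_i^2F|\Big)^{1/2}.$$
Sum over $I$, integrate over the lines and apply the Cauchy–Schwarz inequality. This gives
$$\int_{\{F>0\}}\frac{|\partial_iF|}{\sqrt F}\le2|Q^*|^{1/2}\|D^2F\|_{L^1}^{1/2},$$
and the lemma follows. □

*Proof of Theorem 2.* Apply Lemma 5 to each set of Lemma 6 and add the results. □

## 5. *A-priori* error estimates

*Proof of Theorem 1.* The first inequality is in Lemma 1. For the second we may assume $N=\|F\|_{s,p}>0$. Extend $F$ to $\mathbb R^n$ with norm at most $2N$.

Fix a radial function $\Phi\in C_c^\infty(B(0,1))$ with $\int\Phi=1$ and $\int|x|^2\Phi=0$. Fix also $\zeta_0\in C_c^\infty(Q^*)$ equal to $1$ on $\Omega$. For $0<h\le1$, put
$$\Phi_h=h^{-n}\Phi(\cdot/h),\qquad\tilde F=\zeta_0\,(F*\Phi_h).$$
Every even integrable kernel $J$ satisfies
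$$F*J-F\int J=\frac12\int J(y)\big(F(\cdot+y)-2F+F(\cdot-y)\big)\,dy.\tag{14}$$
Taking $J=\Phi_h$ and $J=\partial_i\partial_j\Phi_h$ gives
$$\|F-F*\Phi_h\|_{L^p}\le CNh^s,\qquad\|D^2(F*\Phi_h)\|_{L^p}\le CNh^{s-2}.$$
Since also $\|F*\Phi_h\|_{L^p}\le CN$, interpolation for the first derivatives yields $\|D^2\tilde F\|_{L^1}\le CNh^{s-2}$. With Theorem 2, we conclude that
$$\|F-\tilde F\|_{L^1(\Omega)}\le CNh^s,\qquad\tilde M(t)\le C(Nh^{s-2}t)^{1/2}\quad\forall t>0.\tag{15}$$

*Choices c1 and c2.* If $\varepsilon>N$, the result follows from (5) and $M\le CN$. Otherwise define $h$ by $\varepsilon=Nh^{s+2}$. By Lemma 2, by (5) for both $F$ and $\tilde F$, and by (15),
$$\mathcal R_\varepsilon^2\le\varepsilon\|\Delta e\|_{L^1}\le\varepsilon\big(2\tilde M(\varepsilon)+4\|F-\tilde F\|_{L^1(\Omega)}\big)\le C\varepsilon Nh^s=CN^{\frac2{s+2}}\varepsilon^{\frac{2s+2}{s+2}}.$$

*Choice c3.* Since $s/(s+2)\le1/2$, by (6) it suffices to prove
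$$M(t)\le CN^{\frac2{s+2}}\,t^{\frac s{s+2}}\qquad\forall t>0.\tag{16}$$

Suppose first that $s=2$, and let $h\to0$. Lemma 2 and the standard bound $\|w\|_{L^1}\le C\|\Delta w\|_{L^1}$ for zero boundary values show that $\tilde U\to U$ in $L^1$. Along a subsequence, $\tilde U\to U$ and $\tilde F\to F$ a.e. in $\Omega$. Fatou's lemma and (15) give
$$M(t)\le\liminf\tilde M(t)\le C\sqrt{Nt}.$$

Suppose now that $p=\infty$. We may assume $t\le N$, and we define $h$ by $t=Nh^{s+2}$. Let $\Gamma$ be the fundamental solution of $\Delta$, and let $J=\Gamma-\Gamma*\Phi$. This kernel is radial and integrable. It vanishes outside the unit ball by the mean value property. Testing $\Delta J=\delta_0-\Phi$ with $|x|^2$ shows that $\int J=0$.

Set $\varphi=F*\big(h^{2-n}J(\cdot/h)\big)$. Then $\varphi\in H^2_{\rm loc}(\mathbb R^n)$ and $\Delta\varphi=F-\tilde F$ in $\Omega$. By (14), $|\varphi|\le C_0Nh^{s+2}=C_0t$.

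The function $w=\tilde U-U+\varphi-C_0t$ satisfies $w^+\in H_0^1(\Omega)$ and $\Delta w=\mu-\tilde\mu$. On $\{w>0\}$ we have $\tilde U>0$, so $\tilde\mu=0$ and $\Delta w\ge0$ there. Hence $w^+=0$, and $\tilde U\le U+2C_0t$. It follows that
$$\{0<U<t\}\subset\{0<\tilde U<(1+2C_0)t\}\cup\{\tilde U=0<U\}.$$
On the last set $\tilde F^+=\tilde\mu-\mu$. Lemma 2 gives $\|\tilde\mu-\mu\|_{L^1}\le3\|F-\tilde F\|_{L^1(\Omega)}$. Therefore
$$M(t)\le\tilde M\big((1+2C_0)t\big)+4\|F-\tilde F\|_{L^1(\Omega)}\le CNh^s,$$
which is (16). □

**Remark.** The nondegenerate case mentioned in the introduction also extends to arbitrary $g$. Suppose that $F\in BV(\Omega)\cap L^\infty(\Omega)$ and $F\ge\lambda>0$. By extending, truncating, mollifying and cutting off, we approximate $F$ in $L^1(\Omega)$ by functions of $C_c^\infty(Q^*)$ that are at least $\lambda$ on $\Omega$ and are bounded in $L^\infty\cap W^{1,1}$. Lemma 5 with $Q=Q^*$ and $E=\Omega$, followed by Fatou's lemma as above, gives $M(t)\le C\sqrt t$. By Lemma 1, all three choices then converge with order $3/4$, uniformly in $g$.

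## 6. Optimality of the error estimates

**Theorem 3.** *Let $\psi=0$ and $0<s\le2$, and take any of the choices c1, c2, c3. The following hold with constants $c,C>0$ independent of $\varepsilon$.*

*(i) Let $g=0$. For every small $\varepsilon$ there is $f\in C_c^\infty(\Omega)$ such that*
$$\|f\|_{s,1}+\|f\|_{s,\infty}\le C,\qquad\|\nabla(u-u_\varepsilon)\|_{L^2}\ge c\,\varepsilon^{\frac{s+1}{s+2}}.$$

*(ii) Let $g=0$. There is a fixed $f\in\mathcal N^s_1\cap\mathcal N^s_\infty$ for which $\|\nabla(u-u_\varepsilon)\|_{L^2}$ is not $O(\varepsilon^\beta)$ for any $\beta>\frac{s+1}{s+2}$.*

*(iii) Let $f=1$ and $g=\frac12((x_n-a)^+)^2$, where the hyperplane $\{x_n=a\}$ meets $\Omega$. Then $\|\nabla(u-u_\varepsilon)\|_{L^2}\ge c\,\varepsilon^{3/4}$ for all small $\varepsilon$.*

*Proof.* In $B=B(0,2)$ we use two model pairs:
$$V_0=\tfrac18\big((1-|x|^2)^+\big)^2,\qquad F_0=\zeta_1(x)\Big(|x|^2-\frac n2(1-|x|^2)\Big),\tag{17}$$
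$$V_0=\tfrac12(x_n^+)^2,\qquad F_0=1.\tag{18}$$
Here $0\le\zeta_1\in C_c^\infty(B)$ equals $1$ on $B(0,3/2)$. Both pairs satisfy $\Delta V_0=F_0^+\chi_{\{V_0>0\}}+F_0^-$. For both, the sets
$$X=\{V_0=0,\ F_0>0\},\qquad Y=\{0<V_0<1,\ F_0>0\}$$
have positive measure.

We claim that there is $c_0>0$ such that every nonnegative $V\in H^1(B)$ solving $\Delta V=F_0^+\theta(V)+F_0^-$ satisfies $\|\nabla(V-V_0)\|^2_{L^2(B)}\ge c_0$.

Otherwise there are such solutions $V_j$ and constants $b_j$ with $V_j-V_0-b_j\to0$ in $H^1(B)$ and a.e. We may assume that $b_j\to b\in[-\infty,\infty]$. Since $V_j\ge0=V_0$ on $X$, we have $b\ge0$. Passing to the limit in the equation gives
$$F_0^+\theta(V_0+b)=F_0^+\chi_{\{V_0>0\}},$$
where $\theta(\infty)=1$. On $X$ this forces $b=0$. On $Y$ it then gives $\theta(V_0)=1$, which is false. The claim is proved.

Suppose now that, in a ball $B(x_0,2h)\subset\Omega$,
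$$u(x)=\varepsilon V_0\Big(\frac{x-x_0}h\Big),\qquad f(x)=\frac\varepsilon{h^2}F_0\Big(\frac{x-x_0}h\Big).\tag{19}$$
Applying the claim to $V=u_\varepsilon(x_0+h\,\cdot)/\varepsilon$, we obtain
$$\int_{B(x_0,2h)}|\nabla(u-u_\varepsilon)|^2\ge c_0\,\varepsilon^2h^{n-2}.\tag{20}$$

(i) Let $h=\varepsilon^{1/(s+2)}$, and choose at least $ch^{-n}$ disjoint balls of radius $2h$ in $\Omega$. Define $u$ and $f$ by (17) and (19) in each ball, and by zero elsewhere. Then $u\ge0$, $f-\Delta u\ge0$ and $u(f-\Delta u)=0$, so $u$ solves the obstacle problem.

The second differences of $f$ are bounded by $C\min(h^s,h^{s-2}|y|^2)\le C|y|^s$, and are supported in a set of measure at most $3|\Omega|$. This gives the bounds on $f$. Adding (20) over the balls, the squared error is at least $c\varepsilon^2h^{-2}=c\varepsilon^{2(s+1)/(s+2)}$.

(ii) Choose disjoint balls $B_j\subset\Omega$ of radii $cj^{-2}$. For each large $j$, carry out the construction of (i) inside $B_j$, with $h_j=2^{-j}$ and $\varepsilon_j=h_j^{s+2}$, using at least $cj^{-2n}h_j^{-n}$ small balls. Let $u$ and $f$ be the sums over $j$. Again $u$ solves the obstacle problem.

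A second difference at a given point involves at most three of the summands, so $f\in\mathcal N^s_1\cap\mathcal N^s_\infty$. By (20),
$$\|\nabla(u-u_{\varepsilon_j})\|_{L^2}\ge c\,j^{-n}\varepsilon_j^{\frac{s+1}{s+2}}.$$
Since $j$ is proportional to $|\log\varepsilon_j|$, the assertion follows.

(iii) The solution is $u=\frac12((x_n-a)^+)^2$. With $h=\sqrt\varepsilon$ and the pair (18), formula (19) holds in at least $ch^{1-n}$ disjoint balls centred on $\{x_n=a\}$. By (20), the squared error is at least $c\varepsilon^2h^{-1}=c\varepsilon^{3/2}$. □
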